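\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,indentfirst}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}

\title{The Admissible Parameter Sets of Separate Ratio-Type Copulas with Strictly Decreasing Lipschitz Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separate ratio-type copula has the form $uv/(1-\theta f(u)g(v))$, and the values of $\theta$ that make this function a copula are usually described by an interval. We show that they need not form one, and we determine all the sets they can form when the generators $f,g$ are Lipschitz and decrease strictly from $1$ to $0$. These are the compact sets that have a maximum $m\in(0,1]$, contain $[-m^2,m]$, and whose first gap, if any, verifies two explicit inequalities. Beyond that gap there is no restriction.

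We also obtain the corresponding characterizations for convex and for $C^\infty$ generators. In particular, if $t>3+2\sqrt2$, the union of $[-t,1]$ with any compact subset of $(-\infty,-t]$, such as a Cantor set, is the admissible set of a pair of convex $C^\infty$ generators. The constant $3+2\sqrt2$ cannot be lowered.
\end{abstract}

\section{Introduction}

A copula describes how random variables depend on each other once their margins have been removed \cite{N}. In applications one usually selects a family of copulas and then adjusts a parameter to the data. The first thing to know about a family is therefore which parameters are allowed.

Write $I=[0,1]$ and $S=I^2$. A function $C:S\to I$ is a copula if $C(u,0)=C(0,v)=0$, $C(u,1)=u$, $C(1,v)=v$ and
\begin{equation}\label{rect}
C(u_2,v_2)-C(u_2,v_1)-C(u_1,v_2)+C(u_1,v_1)\ge0
\end{equation}
whenever $u_1\le u_2$ and $v_1\le v_2$. The \emph{separate ratio-type copulas} are those of the form
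\begin{equation}\label{D}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)},\qquad \theta\in\R .
\end{equation}
The choice $f(u)=1-u$, $g(v)=1-v$ gives the Ali--Mikhail--Haq family \cite{AMH}, with $\theta\in[-1,1]$.

El Ktaibi, Bentoumi and Mesfioui \cite{KBM} found an interval of valid parameters under the following assumptions, written here in the normalization of \cite{AS}:
\begin{itemize}
\item[A1.] $f(0)=g(0)=1$ and $f(1)=g(1)=0$.
\item[A2.] $f$ and $g$ decrease strictly.
\item[A3.] $f(u)g(v)\le1-uv$ on $S$.
\end{itemize}
Adwan and Sottocornola \cite{AS} proved that this interval contains all the valid parameters when $f,g$ are concave and verify one more inequality. They also observed that it is too small for $f(u)=g(u)=(1-u)^3$, where they report a smallest valid parameter $\theta_{\min}\approx-36.1903$. More recently El Ktaibi, Portaluri and Sottocornola \cite{KPS} studied the extreme values of Spearman's $\rho$ for nonincreasing $C^1$ generators. Several of their observations are used below, and are credited where they appear.

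The example of \cite{AS} suggests a question that we have not seen asked. If $D_{\theta_{\min}}$ is a copula, is $D_\theta$ a copula for all $\theta$ between $\theta_{\min}$ and $0$? More generally, which sets can be the \emph{admissible set}
$$
\Theta(f,g)=\{\theta\in\R:\ D_\theta\text{ is a copula}\}\,?
$$
For the additive family $uv+\theta f(u)g(v)$ of \cite{RU} the admissible set is an interval, because mixtures of copulas are copulas. This argument does not apply to \eqref{D}.

We work with Lipschitz functions verifying A1 and A2, and we have three goals:
\begin{itemize}
\item To show that $\Theta(f,g)$ can be disconnected, although it is an interval if one generator is log-concave (Section \ref{sec:ex}).
\item To find the restrictions on its first gap (Section \ref{sec:nec}).
\item To prove that there are no others. This characterizes the admissible sets of Lipschitz, convex and $C^\infty$ generators, and shows that imposing A3 does not remove any set from the list (Theorem \ref{main}).
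\end{itemize}

\section{The density}

\begin{defi}
A \emph{generator} is a strictly decreasing Lipschitz function $f:I\to I$ with $f(0)=1$ and $f(1)=0$. We denote by $\Gamma_f$ the closure of the set of points
$$
(x,P)=\big(f(u),\,f(u)-uf'(u)\big),
$$
where $u\in(0,1)$ is a point of differentiability of $f$.
\end{defi}

The set $\Gamma_f$ is compact and lies in $\{0\le x\le 1,\ x\le P\}$. Every $x\in I$ occurs as a first coordinate, and the only point with $x=1$ is $(1,1)$. The points of $\Gamma_g$ will be written $(y,Q)$. We set $D_1(0,0)=0$.

Since negative parameters are our main concern, we write $\theta=-\lambda$. We will use three expressions of the same polynomial:
\begin{align}
N_\lambda(x,P;y,Q)&=(1+\lambda yP)(1+\lambda xQ)-\lambda(P-x)(Q-y)\label{Na}\\
&=1-\lambda(PQ+xy-2yP-2xQ)+\lambda^2xyPQ\label{Nb}\\
&=(1-\lambda xy)(1-\lambda PQ)+2\lambda(yP+xQ).\label{Nc}
\end{align}
The next remark is the density criterion of \cite{KBM}, in the form found in \cite[Lemma 3.1]{KPS}. We include the proof to cover Lipschitz generators.

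\begin{rem}\label{crit}
$-\lambda\in\Theta(f,g)$ if and only if $\lambda\ge-1$ and $N_\lambda\ge0$ on $\Gamma_f\times\Gamma_g$.
\end{rem}

\begin{proof}
If $\lambda<-1$, then $D_{-\lambda}$ takes negative values near the origin. If $\lambda\ge-1$, the denominator is positive outside the origin and the boundary conditions hold. Where $f'$ and $g'$ exist,
$$
\partial_uD_{-\lambda}=\frac{v(1+\lambda yP)}{(1+\lambda xy)^2},\qquad
\partial_v\partial_uD_{-\lambda}=\frac{N_\lambda(x,P;y,Q)}{(1+\lambda xy)^3}.
$$
For a copula the first expression is nondecreasing in $v$, so $N_\lambda\ge0$. Conversely, on $(0,1]^2$ the function $D_{-\lambda}$ is locally Lipschitz in $u$, and $\partial_uD_{-\lambda}$ is locally Lipschitz in $v$. If $N_\lambda\ge0$, two integrations give \eqref{rect} for $u_1,v_1>0$. The remaining rectangles follow by letting $u_1$ and $v_1$ tend to $0$, one at a time.
\end{proof}

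For $s\ge0$ and $0\le y\le Q$ define
$$
\omega(s;y,Q)=\frac{Q-2y-syQ}{d},\qquad d=1+s(2Q-y).
$$

\begin{rem}\label{om}
Let $\lambda\ge0$, $0\le x\le P$ and $0\le y\le Q$.
\begin{itemize}
\item[(i)] $N_\lambda(x,P;y,Q)$ has the sign of $1-\lambda P\,\omega(\lambda x;y,Q)$.
\item[(ii)] $\omega$ is strictly increasing in $Q$ and nonincreasing in $y$ and $s$. Moreover $\omega\le Q-2y$ and $s\omega<1/2$.
\item[(iii)] If $Q>2y>0$, then $s\omega$ is strictly concave in $s$ and has a unique maximum point, where it is positive.
\item[(iv)] $N_\lambda>0$ if $Q\le2y$. The inequality $N_\lambda\ge0$ persists if $(y,Q)$ is replaced by $(y',Q')$ with $y\le y'\le Q'\le Q$. The same statements hold for $(x,P)$.
\end{itemize}
\end{rem}

\begin{proof}
With $s=\lambda x$, formula \eqref{Nb} reads $N_\lambda=d\,(1-\lambda P\omega)$, which gives (i). Differentiation yields
\begin{equation}\label{der}
\omega_Q=\frac{(1+sy)^2}{d^2},\qquad \omega_y=-\frac{2(1+sQ)^2}{d^2},\qquad \omega_s=-\frac{2(Q-y)^2}{d^2},
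\end{equation}
and $(s\omega)_{ss}=-4(Q-y)^2/d^3$. Also $\omega(0;y,Q)=Q-2y$ and $2s(Q-2y)<d$, and $s\omega\to-\infty$ as $s\to\infty$ when $y>0$. This proves (ii) and (iii). Part (iv) follows from (i), (ii) and the symmetry of $N_\lambda$.
\end{proof}

Let $M\ge1$ be the largest second coordinate of a point of $\Gamma_f\cup\Gamma_g$, and put $m=1/M$. The bound $\theta\le m$ in the next remark is \cite[Proposition 2.4]{KPS}.

\begin{rem}\label{basic}
$\Theta(f,g)$ is compact, its maximum is $m$, and it contains $[-m^2,m]$.
\end{rem}

\begin{proof}
The set is closed by Remark \ref{crit}. It is bounded below because $D_\theta(\frac34,\frac34)\to0$ as $\theta\to-\infty$, while a copula is at least $\frac12$ at this point.

If $\theta\in(0,1]$ is admissible, then $N_{-\theta}(x,P;1,1)=(1-\theta P)(1-\theta x)\ge0$ on $\Gamma_f$. Hence $\theta P\le1$ for $x<1$, and also for $x=1$, where $P=1$. The same holds for $Q$, so $\theta\le m$. Conversely, for $0\le\theta\le m$,
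$$
N_{-\theta}=(1-\theta yP)(1-\theta xQ)+\theta(P-x)(Q-y)\ge0 .
$$
Finally, \eqref{Na} gives $N_\lambda\ge1-\lambda M^2\ge0$ for $0\le\lambda\le m^2$.
\end{proof}

\section{Intervals and gaps}\label{sec:ex}

For many familiar generators the admissible set is an interval. The hypothesis below is known as the increasing generalized failure rate property \cite{L}.

\begin{theo}\label{igfr}
Let $g$ be a generator such that $-vg'(v)/g(v)$ is nondecreasing on the set where it is defined. Then $\Theta(f,g)$ is an interval for every generator $f$.
\end{theo}

\begin{proof}
By Remark \ref{basic} we only have to consider negative parameters. Let $-\lambda<0$ be admissible and $0<t<1$. Let $(y,Q)$ come from a point of differentiability of $g$, and choose $Q'$ with $(ty,Q')\in\Gamma_g$. The hypothesis gives $Q'/(ty)\ge Q/y$, that is, $tQ\le Q'$. By Remark \ref{om}(iv),
$$
N_{t\lambda}(x,P;y,Q)=N_\lambda(x,P;ty,tQ)\ge0\qquad\text{for all }(x,P)\in\Gamma_f .
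$$
Such points $(y,Q)$ are dense in $\Gamma_g$, so $-t\lambda$ is admissible.
\end{proof}

The theorem applies to every log-concave generator. It therefore covers the concave generators of \cite{AS} and their example $(1-u)^3$. Assumptions A1--A3 alone, however, are not enough.

\begin{ex}\label{ex1}
Consider the convex generators
$$
f(u)=g(u)=\max\Big\{1-10u,\ \frac14-u,\ \frac{1-u}7\Big\}.
$$
They verify A3 because $f(u)\le1-u$. The corners are at $u=\frac1{12}$ and $u=\frac18$, and
$$
\Gamma_f=\big([\tfrac16,1]\times\{1\}\big)\cup\big([\tfrac18,\tfrac16]\times\{\tfrac14\}\big)\cup\big([0,\tfrac18]\times\{\tfrac17\}\big).
$$
Thus $m=1$. For $\lambda\ge0$, Remark \ref{om}(iv) shows that the middle segment imposes no condition, and that on the other two only the left endpoints matter. We are left with
\begin{gather*}
N_\lambda(\tfrac16,1;\tfrac16,1)=\frac{(\lambda-4)(\lambda-9)}{36},\\
N_\lambda(\tfrac16,1;0,\tfrac17)=1-\frac{2\lambda}{21},\qquad
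N_\lambda(0,\tfrac17;0,\tfrac17)=1-\frac{\lambda}{49}.
\end{gather*}
Therefore
$$
\Theta(f,g)=[-\tfrac{21}2,-9]\cup[-4,1].
$$
For instance, $D_{-10}$ is a copula and $D_{-6}$ is not.
\end{ex}

\section{The restriction on the first gap}\label{sec:nec}

By Remark \ref{basic}, every admissible set $K$ verifies
\begin{itemize}
\item[K1.] $K$ is compact, $m=\max K$ belongs to $(0,1]$, and $[-m^2,m]\subset K$.
\end{itemize}
Let $K$ be any set verifying K1, and let $[-\alpha,m]$ be its connected component containing $0$. If $K$ is not an interval, put
$$
-\beta=\sup\{\theta\in K:\ \theta<-\alpha\}.
$$
Then $-\beta\in K$ and $m^2\le\alpha\le\beta$. We call $(-\beta,-\alpha)$ the \emph{first gap} of $K$. It is degenerate, with $\alpha=\beta$, when gaps accumulate at $-\alpha$. Consider the conditions
\begin{itemize}
\item[K2.] $(\alpha-m^2)(\beta-m^2)\ge4m^2\sqrt{\alpha\beta}$.
\item[K3.] $(2-m)\alpha\beta+m(\alpha+\beta)>m(1-2m)$.
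\end{itemize}
From now on we also write $M=1/m$ and $L=\{\lambda\ge0:-\lambda\in K\}$.

\begin{theo}\label{nec}
Let $f,g$ be generators such that $K=\Theta(f,g)$ is not an interval. Then K2 and K3 hold. If one of the generators is $C^2$ on $(0,1)$, then K2 is strict.
\end{theo}

\begin{proof}
There are sequences $\alpha<\lambda_n<\mu_n$ with $\lambda_n\notin L$, $\mu_n\in L$, $\lambda_n\to\alpha$ and $\mu_n\to\beta$. Choose $z_n\in\Gamma_f\times\Gamma_g$ with $N_{\lambda_n}(z_n)<0$. The polynomial $\lambda\mapsto N_\lambda(z_n)$ is nonnegative at $\alpha$ and at $\mu_n$, so it has one root in $[\alpha,\lambda_n)$ and one in $(\lambda_n,\mu_n]$. By compactness we find $z=(x,P;y,Q)\in\Gamma_f\times\Gamma_g$ and $\gamma\in[\alpha,\beta]$ such that
$$
N_\lambda(z)=(1-\lambda/\alpha)(1-\lambda/\gamma)\qquad\text{for all }\lambda .
$$
Comparing with \eqref{Nb},
\begin{equation}\label{vieta}
xyPQ=\frac1{\alpha\gamma},\qquad PQ+xy-2yP-2xQ=\frac1\alpha+\frac1\gamma .
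\end{equation}
In particular $x,y>0$. Since $N_\alpha(z)=0$, Remark \ref{om}(iv) gives $P>2x$ and $Q>2y$. Hence $x,y<1$.

\emph{Proof of K2.} By \eqref{Nc} and the inequality of arithmetic and geometric means,
\begin{equation}\label{amgm}
N_{m^2}(z)\ge(1-m^2xy)(1-m^2PQ)+4m^2\sqrt{xyPQ}\ge\frac{4m^2}{\sqrt{\alpha\gamma}} .
\end{equation}
This is K2 with $\gamma$ in place of $\beta$. It forces $\alpha>m^2$, and K2 follows because $(\gamma-m^2)/\sqrt\gamma$ is strictly increasing in $\gamma$.

\emph{Proof of K3.} It is again enough to prove the inequality with $\gamma$ in place of $\beta$. Dividing by $m\alpha\gamma$ and using \eqref{vieta}, we must show that
$$
H(x,y)=2M-1+(PQ+xy-2yP-2xQ)-(1-2m)xyPQ
$$
is positive. The first parenthesis is positive by \eqref{vieta}, so this is clear if $m\ge\frac12$. Let $m<\frac12$. If $\min\{P,Q\}\le1$, then $(1-2m)xyPQ\le M-2$ and again $H>0$. If $P,Q>1$, then $H$ is strictly decreasing in each of $x,y$ on $I^2$, and
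$$
H(x,y)>H(1,1)=2m(M-P)(M-Q)\ge0 .
$$

\emph{Strictness.} Suppose that $f$ is $C^2$ on $(0,1)$ and that K2 is an equality. Then equality holds throughout \eqref{amgm}, so $P=Q=M$. The point $(x,P)$ corresponds to some $u_0\in(0,1)$. There $f-uf'$ is maximal and so has zero derivative, while $f'(u_0)<0$ because $P>x$. By \eqref{Na}, $\partial_xN_\alpha(z)>0$. Hence
$$
u\mapsto N_\alpha\big(f(u),f(u)-uf'(u);y,Q\big)
$$
vanishes at $u_0$ with nonzero derivative. It takes negative values, which contradicts $-\alpha\in K$.
\end{proof}

Example \ref{ex1} gives equality in K2, since $3\cdot8=4\sqrt{36}$. Condition K3 is automatic for $m\ge\frac12$, but it does not follow from K2 in general: take $m=\alpha=\beta=\frac16$.

\section{Preliminary results}

To reverse Theorem \ref{nec} we will prescribe $\Gamma_f$ and recover $f$ from it. A \emph{profile} is a continuous function $P:I\to\R$ such that $P(x)>x$ for $x<1$ and $P=1$ near $1$.

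\begin{rem}\label{prof}
The graph of a profile $P$ is the set $\Gamma_f$ of a $C^1$ generator $f$. This generator is $C^\infty$ if $P$ is $C^\infty$, and convex if $P$ is nondecreasing.
\end{rem}

\begin{proof}
The function
$$
U(x)=\exp\Big(-\int_0^x\frac{dt}{P(t)-t}\Big)
$$
is a positive multiple of $1-x$ near $1$. It therefore extends to a decreasing $C^1$ diffeomorphism of $I$, which is $C^\infty$ if $P$ is. Its inverse $f$ verifies $f-uf'=P\circ f$. If $P$ is nondecreasing, then $-uf''=(P\circ f)'\le0$ in the sense of distributions, so $f$ is convex.
\end{proof}

Given $M=1/m\ge1$, a \emph{ceiling} is a nonincreasing $C^\infty$ function $T$ on $I$ that equals $M$ near $0$ and $1$ near $1$. For $m=1$ the only ceiling is $T=1$.

\begin{rem}\label{A3}
Fix a ceiling $T$ and a closed interval $J\subset(0,m)$ of length $|J|>0$. The following holds for all small enough $\varepsilon>0$. If $f$ is a generator with $f-uf'\le M$, and $g$ comes from a profile $Q\le T$ with $Q(y)=y+\varepsilon$ on $J$, then $f,g$ verify A3.
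\end{rem}

\begin{proof}
Integrating $(f/u)'\ge-M/u^2$ gives $f(u)\le M(1-u)$, as in \cite[Proposition 2.3]{KPS}. So $f(u)g(v)\le1-u$ when $g(v)\le m$.

Choose $b<1$ such that $J\subset[0,b]$ and $T=1$ on $[b,1]$. For $m<y<1$,
$$
\log\frac{1-y}{g^{-1}(y)}=\int_0^y\Big(\frac1{Q(t)-t}-\frac1{1-t}\Big)dt\ge\frac{|J|}\varepsilon-\int_0^b\frac{dt}{1-t},
$$
which is positive for small $\varepsilon$. So $f(u)g(v)\le g(v)\le1-v$ when $g(v)>m$. Both bounds are at most $1-uv$.
\end{proof}

The next remark shows that a gap allowed by K2 and K3 can be produced by a single pair of points.

\begin{rem}\label{pivot}
Let $0<m\le1$ and $m^2\le\alpha\le\beta$ verify K2 and K3. There are $x_0\in(0,1)$ and $P_0\in(x_0,M]$ such that $2x_0<M$ and
\begin{equation}\label{piv}
N_\lambda(x_0,P_0;x_0,M)=(1-\lambda/\alpha)(1-\lambda/\beta)\qquad\text{for all }\lambda .
\end{equation}
If K2 is strict, then $P_0<M$.
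\end{rem}

\begin{proof}
Put $r=\sqrt{\alpha\beta}$ and $\sigma=1/\alpha+1/\beta$. By \eqref{Nb}, identity \eqref{piv} holds if $P_0=m/(rx_0)^2$ and $\psi(x_0)=\sigma$, where
$$
\psi(x)=\frac1{r^2x^2}+x^2-\frac{2m}{r^2x}-2Mx .
$$
Condition K2 says that $\psi(m/r)\ge\sigma$, and K3 says that $\psi(1)<\sigma$. Consequently
$$
0<m^2r^2\big(\psi(m/r)-\psi(1)\big)=(r-m)\big[(1+2m-m^2)r+m(1-2m-m^2)\big].
$$
Since $r\ge m^2$, the square bracket is at least $m(1-m)(1+m^2)\ge0$. Hence $r>m$, and there is $x_0\in[m/r,1)$ with $\psi(x_0)=\sigma$. Then $P_0\le M$. Equality requires $x_0=m/r$, and thus equality in K2.

Finally, the left side of \eqref{piv} vanishes at $\lambda=\alpha$. This gives $P_0>x_0$ by \eqref{Na}, and then $M>2x_0$ by Remark \ref{om}(iv).
\end{proof}

\section{The inverse of the theorem}\label{sec:inv}

\begin{theo}\label{inv}
Let $K$ verify K1 and, if it is not an interval, K2 and K3. Then $K=\Theta(f,g)$ for some $C^1$ generators verifying A3. They can be chosen convex if $m=1$, and in addition $C^\infty$ whenever $K$ is an interval.
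\end{theo}

\begin{proof}
\emph{Intervals.} Let $K=[-\alpha,m]$, for any $m\in(0,1]$, and take
$$
f(u)=\frac{1-u}{1+cu},\qquad c=\frac\alpha m-1>-1 .
$$
Since $f''$ has the sign of $c$, the function $f-uf'$ varies monotonically from $1$ to $m/\alpha\le M$, and $f$ is convex if $m=1$. Moreover $(uf)''=-2(1+c)/(1+cu)^3<0$, so the maximum of $P-2x=-(uf)'$ on $\Gamma_f$ is $-f'(1)=m/\alpha$.

If $m=1$, take $g(v)=1-v$. Otherwise let $g$ come from a $C^\infty$ profile $Q$ as in Remark \ref{A3}, with $Q(0)=M$. In both cases A3 holds and $\max\Theta(f,g)=m$. For $\lambda\ge0$, Remark \ref{om}(iv) shows that only the point $(0,M)$ of $\Gamma_g$ matters. As $N_\lambda(x,P;0,M)=1-\lambda M(P-2x)$, we obtain $\Theta(f,g)=[-\alpha,m]$.

\medskip
\emph{Other sets: notation.} Let $\Lambda=\max L$ and take $x_0,P_0$ from Remark \ref{pivot}. Fix $x_1\in(x_0,1)$ and a ceiling $T$ equal to $M$ on $[0,x_1]$. Put
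$$
\omega_0(s)=\omega(s;x_0,M),\qquad w(s)=s\,\omega_0(s),
$$
and let $s_0$ be the unique maximum point of $w$. By \eqref{piv} and Remark \ref{om}(i), for $\lambda\ge0$,
\begin{equation}\label{sign}
w(\lambda x_0)-\frac{x_0}{P_0}\quad\text{has the sign of}\quad(\lambda-\alpha)(\beta-\lambda).
\end{equation}
Thus $w(s_0)\ge x_0/P_0\ge mx_0$. Also $\alpha x_0\le s_0\le\beta x_0$, and these last two inequalities are strict if $\alpha<\beta$.

\medskip
\emph{The generator $g$.} Choose $0<\varepsilon\le\min\{x_0,1/(\Lambda M)\}$ so small that Remark \ref{A3} applies to some interval $J\subset(0,\min\{m,x_0/2\})$. Let $k\ge\max\{2(1+\Lambda M)^2,\,2M/x_0\}$ and
$$
Q(y)=\min\big\{T(y),\ \max\{y+\varepsilon,\ M+k(y-x_0)\}\big\}.
$$
The graph of this profile follows the line $y+\varepsilon$ at least up to $x_0/2$. It then climbs with slope $k$ to $(x_0,M)$, and afterwards follows $T$. We claim that
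\begin{equation}\label{dom}
\omega(s;y,Q(y))\le\max\{\varepsilon,\omega_0(s)\}\qquad(y\in I,\ 0\le s\le\Lambda).
\end{equation}
On the first piece $\omega\le Q-2y\le\varepsilon$. Along the second piece $\omega$ is nondecreasing, by \eqref{der} and the choice of $k$. On the third piece we use Remark \ref{om}(ii).

\medskip
\emph{The generator $f$.} Define $P$ by
\begin{equation}\label{env}
\frac1{P(x)}=\max\Big\{\frac1{T(x)},\ \max_{\mu\in L}\mu\,\omega_0(\mu x)\Big\}.
\end{equation}
This function is positive and continuous. Since $w<\frac12$, we have $\min\{T(x),2x\}\le P(x)\le T(x)$, so $P$ is a profile.

Let $f,g$ be the generators given by $P,Q$. They verify A3, and $\Theta(f,g)\cap[0,\infty)=[0,m]$ by Remark \ref{basic}. If $m=1$, both profiles are nondecreasing, so $f$ and $g$ are convex.

\medskip
\emph{The negative parameters.} If $\lambda\in L$, then \eqref{dom}, \eqref{env} and $\Lambda M\varepsilon\le1$ give
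$$
\lambda P(x)\,\omega(\lambda x;y,Q(y))\le1\qquad(x,y\in I),
$$
so $-\lambda$ is admissible.

If $\lambda>0$ is not in $L$, then $\alpha<\lambda<\beta$ or $\lambda>\beta$. By \eqref{sign} and \eqref{env} we have $P(x_0)=P_0$, so in the first case \eqref{piv} shows that $-\lambda$ is not admissible. In the second case let $x=s_0/\lambda<x_0$. The compact set $\{\mu x:\mu\in L\}$ misses $s_0$, and $mx<w(s_0)$. Therefore
$$
\frac x{P(x)}=\max\Big\{mx,\ \max_{\mu\in L}w(\mu x)\Big\}<w(s_0)=\lambda x\,\omega_0(\lambda x).
$$
This means that $N_\lambda(x,P(x);x_0,M)<0$, and again $-\lambda$ is not admissible.
\end{proof}

\section{Smooth generators}

By Theorem \ref{nec}, smooth generators cannot give equality in K2. We now show that this is the only additional restriction.

\begin{theo}\label{smooth}
Let $K$ verify K1. Assume that it is not an interval, that K3 holds and that K2 is strict. Then $K=\Theta(f,g)$ for some $C^\infty$ generators verifying A3, which can be chosen convex if $m=1$.
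\end{theo}

\begin{proof}
We keep $x_0,P_0,x_1,T,\varepsilon,w,s_0$ from the previous proof. Now $P_0<M$.

\medskip
\emph{The generator $g$.} Let $0<\delta<\min\{\varepsilon,x_1-x_0\}$ be small. Take a $C^\infty$ profile $Q$ equal to $y+\varepsilon$ on $[0,x_0]$ and to $T$ on $[x_0+\delta,1]$. In between, let it be increasing, with $Q''>0$ before some point and $Q''<0$ after it.

Put $\kappa(y)=Q(y)/y$. The function $y^2\kappa'=yQ'-Q$ has derivative $yQ''$, and it is negative at $x_0$ and on $[x_0+\delta,1]$. Hence $\kappa$ has at most one local maximum point in $(x_0,1]$. Note also that $\kappa(x_0)\le2$. Define
$$
\Omega(s)=\max_{x_0\le y\le1}\omega(s;y,Q(y)),\qquad W(s)=s\,\Omega(s).
$$
The function $\Omega$ is continuous and nonincreasing, and $\omega(s;x_0+\delta,M)\le\Omega(s)\le\omega_0(s)$. Thus $W\le w$, and $W\to w$ locally uniformly as $\delta\to0$. For small $\delta$, the function $W$ therefore attains a positive maximum $W_1<\frac12$ at some point $s_1$, and
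\begin{equation}\label{conv}
s_1\to s_0,\qquad W_1\to w(s_0)\qquad(\delta\to0).
\end{equation}

We claim that $s_1$ is the only local maximum point at which $W$ is positive. Let $s$ be such a point, and let $y$ attain the maximum defining $\Omega(s)$. In the variable $t=sy$ we have
$$
s\,\omega(s;y,Q(y))=t\,\omega(t;1,\kappa(y)),
$$
and $(t,y)$ is a local maximum point of the right side on $(0,\infty)\times[x_0,1]$. By Remark \ref{om}(ii), $y$ is a local maximum point of $\kappa$ with $\kappa(y)>2$. This determines $y$, and Remark \ref{om}(iii) then determines $t$, which proves the claim. Since $W(0)=0$ and $W>0$ on $(0,s_1]$, it also follows that $W$ is strictly increasing on $[0,s_1]$.

\medskip
\emph{Conditions on $f$.} Let $\bar P$ be the profile defined by \eqref{env} with $\Omega$ in place of $\omega_0$. It is the minimum of $T$ and of a nondecreasing function, possibly infinite, that is at least $2x$.

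As in the previous proof, every profile $P\le\bar P$ gives generators that verify A3, with $K\subset\Theta(f,g)\subset(-\infty,m]$. On the other hand, by Remark \ref{om}(i),
\begin{equation}\label{excl}
P(x)\,W(\lambda x)>x\ \text{ for some }x\in(0,1]\quad\Longrightarrow\quad-\lambda\notin\Theta(f,g).
\end{equation}
We need a $C^\infty$ profile $P\le\bar P$, nondecreasing if $m=1$, such that \eqref{excl} excludes every positive $\lambda\notin L$.

Choose $x_0<x_2<x_3<\min\{x_1,2x_0\}$, independent of $\delta$, with $mx_3<x_0/P_0$. If $\alpha<\beta$ we also require
\begin{equation}\label{x23}
\alpha x_3<s_0,\qquad \frac{x_3}{w(s_0)}<\frac{x_2}{w(\alpha x_2)} .
\end{equation}
All this is achieved by taking $x_2$ close to $x_0$, and then $x_3$ close to $x_2$.

For small $\delta$ we have $W_1>mx_3$. Then $\bar P(x)\ge x/W_1$ on $[0,x_3]$, with strict inequality at $x=0$ and whenever $s_1/x\notin L$. Take a $C^\infty$ function $\varphi$ on $[0,x_3]$ such that
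$$
0\le\varphi(x)\le\bar P(x)-x/W_1
$$
and $\varphi>0$ wherever the right side is positive. The classical construction, a series of bump functions with small coefficients, gives such a $\varphi$ with arbitrarily small $C^1$ norm. We may thus assume that $P_*(x)=x/W_1+\varphi(x)$ is increasing. By \eqref{excl},
\begin{equation}\label{star}
\lambda\notin L,\quad x=\frac{s_1}\lambda\le x_3,\quad P(x)\ge P_*(x)\quad\Longrightarrow\quad-\lambda\notin\Theta(f,g).
\end{equation}
Let $\eta$ be a nondecreasing $C^\infty$ function on $[0,x_3]$, equal to $0$ on $[0,x_2]$ and to $1$ near $x_3$. We first define $P$ on $[0,x_3]$.

\medskip
\emph{The case $\alpha=\beta$.} Set $P(0)=P_*(0)$ and $P'=(1-\eta)P_*'$. Then $P=P_*$ on $[0,x_2]$, and $x_3<2x_2<P\le P_*\le\bar P$ on $[x_2,x_3]$. Here $s_0=\alpha x_0$, so $s_1<\alpha x_2$ for small $\delta$. Every positive $\lambda\notin L$ exceeds $\alpha$, and is therefore excluded by \eqref{star}.

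\medskip
\emph{The case $\alpha<\beta$.} By \eqref{sign}, \eqref{conv} and \eqref{x23}, for small $\delta$ and $\varphi$ we have
$$
\alpha x_3<s_1,\qquad W(\alpha x_2)>\frac{x_0}{P_0},\qquad P_*(x_3)<\frac{x_2}{W(\alpha x_2)} .
$$
For $x\in[x_2,x_3]$ and $\mu\ge\beta$, both $mx$ and $W(\mu x)\le w(\mu x)$ are smaller than $x_0/P_0$. Since $W$ increases on $[0,s_1]$, it follows that
$$
\bar P(x)=\frac x{W(\alpha x)}\qquad(x_2\le x\le x_3).
$$
Set $P=(1-\eta)P_*+\eta c$, where $c$ is the largest constant for which $P\le\bar P$ on $[x_2,x_3]$. Since $P_*(x_3)<\bar P(x_2)$ and $\bar P$ is nondecreasing there, we have $c\ge P_*(x_3)$. So $P$ is nondecreasing and $P\ge P_*$.

By the maximality of $c$, there is $\xi\in[x_2,x_3]$ with $P(\xi)=\bar P(\xi)$. If $\alpha<\lambda\le s_1/\xi$, then
$$
P(\xi)W(\lambda\xi)>P(\xi)W(\alpha\xi)=\xi,
$$
and $\lambda$ is excluded by \eqref{excl}. The larger values $\lambda\notin L$ are excluded by \eqref{star}.

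\medskip
\emph{Extension to $I$.} In both cases $P$ is equal near $x_3$ to a constant $c$ with $x_3<c\le\bar P(x_3)$. On $[x_3,1]$ we have $\bar P(x)\ge\min\{T(x),\max\{c,2x\}\}$. If $c=1$, we continue $P$ by the constant $1$. If $c>1$, which requires $m<1$, we continue it by $1+(c-1)(T-1)/(M-1)$. If $c<1$, we fix $1<\gamma<\min\{2,c/x_3\}$ and use $\min\{1,\max\{c,\gamma x\}\}$, with its two corners smoothed monotonically in small neighborhoods. In each case we obtain a $C^\infty$ profile $P\le\bar P$, which is nondecreasing if $m=1$.
\end{proof}

\section{The characterization}

We can now state the main result.

\begin{theo}\label{main}
Let $K\subset\R$, and consider Lipschitz functions $f,g$ verifying A1 and A2.
\begin{itemize}
\item[(a)] $K=\Theta(f,g)$ for some such pair if and only if $K$ verifies K1 and either is an interval or verifies K2 and K3. The pair can then be chosen $C^1$ and verifying A3.
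\item[(b)] $K=\Theta(f,g)$ for some such pair of convex functions if and only if $K$ is compact, $[-1,1]\subset K\subset(-\infty,1]$, and either $K$ is an interval or
$$
(\alpha-1)(\beta-1)\ge4\sqrt{\alpha\beta}.
$$
\item[(c)] For $C^\infty$ functions, the equivalences in (a) and (b) hold once K2 and the inequality in (b) are made strict. Again A3 can be imposed.
\end{itemize}
\end{theo}

\begin{proof}
Necessity follows from Remark \ref{basic} and Theorem \ref{nec}. Sufficiency follows from Theorems \ref{inv} and \ref{smooth}, since the generators built for intervals are $C^\infty$ for every $m$. For (b), note that a convex generator verifies $f-uf'\le f(0)=1$. Hence $m=1$, and K3 is automatic.
\end{proof}

\begin{cor}
Let $\tau=3+2\sqrt2$.
\begin{itemize}
\item[(i)] For all generators $f,g$, the set $\Theta(f,g)\cap[-\tau m^2,m]$ is an interval, where $m=\max\Theta(f,g)$.
\item[(ii)] If $t>\tau$ and $E\subset(-\infty,-t]$ is compact, then $E\cup[-t,1]$ is the admissible set of a pair of convex $C^\infty$ generators.
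\item[(iii)] Every compact set $E\subset(-\infty,0]$ that contains $[-t,0]$ for some $t>0$ equals $\Theta(f,g)\cap(-\infty,0]$ for some $C^\infty$ generators verifying A3.
\end{itemize}
\end{cor}

\begin{proof}
Let $h(t)=\sqrt t-1/\sqrt t$. This function is strictly increasing, $h(\tau)=2$, and K2 reads $h(\alpha/m^2)\,h(\beta/m^2)\ge4$. So K2 forces either $\beta>\tau m^2$ or $\alpha=\beta=\tau m^2$, which gives (i). In (ii) the set is an interval or has $\beta\ge\alpha>\tau$, so Theorem \ref{main}(c) applies. For (iii) take $K=E\cup[0,m]$. If $m$ is small, K1 holds and, unless $K$ is an interval, K2 and K3 hold strictly.
\end{proof}

Part (i) shows that the constant in (ii) cannot be lowered.

We close with a consequence for applications. Spearman's $\rho(D_\theta)=12\iint_SD_\theta-3$ is continuous and strictly increasing in $\theta$, so the values it takes in one family form a set homeomorphic to $\Theta(f,g)$. The two extreme admissible parameters therefore determine neither the valid models nor the attainable correlations, unless a condition such as that of Theorem \ref{igfr} has been checked.

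\end{document}
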